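# FASTER ALGORITHMS FOR APPROXIMATE SHORTEST-PATH MOTION IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We give two deterministic algorithms that find a path within a factor $1+\varepsilon$ of the shortest, among disjoint polyhedra with $n$ faces and $L$-bit integer coordinates. The first uses $n^2(1/\varepsilon+\log L)$ real arithmetic operations, up to a power of $\log(n/\varepsilon)$. The second uses $n^{13/2}/\sqrt{\varepsilon}$ bit operations, up to a power of $L+\log(n/\varepsilon)$. No fully polynomial scheme has a smaller exponent of $1/\varepsilon$, unless satisfiability with clauses of unrestricted width can be decided exponentially faster than by exhaustive search.

*Keywords:* Shortest path, polyhedral obstacle, approximation scheme, conditional lower bound

## 1. Introduction

We study the problem of joining two points of three-dimensional space by a short path that avoids a set of disjoint polyhedra. Finding the shortest such path is NP-hard [7]. Papadimitriou [15] showed that relative error $\varepsilon$ can be achieved in time $O(n^4K^2/\varepsilon^2)$. Here $n$ is the size of the scene, $L$ is the bit length of its coordinates, and $K=L+\log(n/\varepsilon)$. He also sketched a refinement with running time $O(n^3K^2/\varepsilon)$. Choi, Sellen and Yap [8] completed the analysis of his scheme in the bit model, and Asano, Kirkpatrick and Yap [5] reduced its dependence on $L$. Clarkson [9] obtained $n^2/\varepsilon^4$, up to logarithmic factors and an additive term that depends on the spread of the scene. We know of no better published bounds for general scenes. Other results assume convex obstacles [2], or depend on the aspect ratios of a given tetrahedralization [3].

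We prove two upper bounds. The first is

$$O\big(n^2(1/\varepsilon+\log L)\log^{O(1)}(n/\varepsilon)\big)$$

operations on a real RAM with square roots. Logarithms aside, this gains a factor $n^2/\varepsilon$ over the theorem of [15], a factor $n$ over its sketched refinement, and a factor $1/\varepsilon^3$ over the main term of [9]. The second is

$$n^{13/2}K^{O(1)}/\sqrt\varepsilon$$

bit operations. Its exponent of $1/\varepsilon$ is optimal among fully polynomial schemes, under a hypothesis on satisfiability stated in Section 4.

Both algorithms rest on one observation. A shortest path may graze many edges, so that the least perturbation blocks it. But if we make it bend at the edges that it grazes, it becomes only slightly longer, and its links acquire room to move. The first algorithm uses this room to route links through a common set of intermediate points, and never computes visibility between pairs of edges. The second uses it to slide all bends at once, which has only a second-order cost.

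Several ingredients are borrowed. Sampling the edges comes from [9,15], and the passage from additive to relative error from [5]. Steiner points with square-root spacing, and additively weighted Voronoi diagrams in a shortest-path search, appear in [3,4]. Rerouting a link through a point of a thin lens is familiar from planar $\beta$-skeletons [10]. Thinning a list of partial solutions after every round goes back to knapsack schemes [12].

Sections 2 and 3 present the algorithms. Section 4 contains the lower bound and what remains open.

## 2. The first algorithm

The obstacles are pairwise disjoint compact polyhedra, bounded by closed triangulated surfaces with $n$ triangles (*faces*) in all. Their vertices and the endpoints $s\ne t$ have integer coordinates of at most $L\ge2$ bits, and $0<\varepsilon\le1$. A set is *free* if it avoids the interiors of the obstacles. Two points *see* each other if the segment between them is free. We write OPT for the length of a shortest free path from $s$ to $t$.

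We count $s$ and $t$ as vertices. If one of them lies on a face, we refine the triangulation; otherwise we regard it as an edge of length zero. Let $S$ be the union of the edges, and let $N=O(n)$ be twice their number.

A *chain* is a sequence of points of $S$, and its consecutive pairs are *links*. A link contained in an edge is a *ride*. A shortest path between points of $S$ is a free chain [17]. If two nonconsecutive points of a chain lie on one edge, we may replace the part between them by a ride. Repeating this *reduces* the chain to at most $N$ links, without making it longer.

It suffices to solve an additive problem. Given $\Delta$, we must return a free path together with an upper bound on its length, or fail. If $\mathrm{OPT}\le\Delta$, we must return a bound of at most $\mathrm{OPT}+\varepsilon\Delta$. Indeed, $1\le\mathrm{OPT}=O(n2^L)$ if a path exists. Accept $j$ if the run with $\Delta=2^j$ and $\varepsilon=1$ returns a bound of at most $2^{j+1}$. A binary search with $O(\log(L+\log n))$ runs finds an accepted $j$ with $j-1$ rejected. Then $2^{j-1}<\mathrm{OPT}\le2^{j+1}$, and one more run, with $\Delta=2^{j+1}$ and accuracy $\varepsilon/4$, gives relative error $\varepsilon$.

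From now on we scale $\Delta$ to 1 and assume $\mathrm{OPT}\le1$. We place points only on the parts of edges within distance 10 of $s$. A parameter $\eta$, somewhat smaller than $\varepsilon/n$, will be the error allowed per link. We often use the inequalities

$$|v|+\frac{\langle v,z\rangle}{|v|}\ \le\ |v+z|\ \le\ |v|+\frac{\langle v,z\rangle}{|v|}+\frac{|z|^2}{2|v|}.\tag{1}$$

Consider a link $xy$ of length $\ell$. Its *lens* $U_\beta(x,y)$ consists of the points that project onto $xy$ at some distance $a\in(0,\ell)$ from $x$, and lie at distance less than $\beta\min(a,\ell-a)$ from it. The lens is open and convex.

Fix a closed symmetric set of links, called *admissible*, that contains all rides. An admissible link $xy$ is said to *$\beta$-split* if $xp$ and $py$ are admissible for some $p\in S\cap U_\beta(x,y)$.

The *scales* are the numbers $\lambda=2(2/3)^j$, $0\le j<J$, and $\lambda_0$ is the smallest of them. A link has scale $\lambda$ if its length is in $(\lambda,3\lambda/2]$.

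**Lemma 1.** *Suppose that $0<\beta(\lambda)\le1/2$, that $\beta(\lambda)^2=O(\eta/\lambda+n\eta)$, and that $n\eta J$ is below a suitable constant. Every admissible chain of length at most 3 can be replaced by one with the same ends and at most $N$ links, longer by $O(n\eta J)$, in which each link is a ride, or has length at most $\lambda_0$, or has a scale $\lambda$ and does not $\beta(\lambda)$-split.*

**Proof.** We treat the scales in decreasing order. Let $xy$ have scale $\lambda$ and length $\ell$, and put $\beta=\beta(\lambda)$. Consider the admissible chains from $x$ to $y$ with one marked link, of length at most $\ell$, and at most $N$ links on either side of it, each a ride or of length at most $\lambda$. By compactness, one of them minimizes

$$(\text{total length})+2\beta^2(\text{length of the marked link}).$$

Its length is at most $(1+2\beta^2)\ell$.

Suppose that its marked link has length $\ell'>\lambda$ and $\beta$-splits at $p$. Let $a>0$ be the distance from the projection of $p$ to the nearer end. The piece at that end has length at most $a\sqrt{1+\beta^2}$, which is at most $\lambda$ and at most $a+\beta^2a/2$. The other piece has length at most $\ell'-a+\beta^2a/2\le\ell'-7a/8$. Mark the latter, and reduce the chains on its two sides. The objective changes by at most $\beta^2a-\frac74\beta^2a<0$, a contradiction.

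Replace every link of scale $\lambda$, other than the rides, by its minimizer, and reduce the whole chain. Inductively, the replaced links have total length at most $\min(3N\lambda/2,4)$, so the increase is $O(n\eta)$. Later steps create only rides and shorter links. □

In the rest of this section, admissible means free. For a face $F$, let $\Pi_F$ be its plane, and let $h_F$ be the signed distance from $\Pi_F$, positive on the free side of $F$.

**Lemma 2.** *Let $xy$ be a free link that does not $\beta$-split, and let $U=U_\beta(x,y)$. Let $\Gamma$ be the component of the free part of $U$ that contains the open segment $xy$. Then $\Gamma\cap S=\emptyset$, and every face $F$ that meets $\Gamma$ satisfies $\Pi_F\cap U\subset F\cap\Gamma$. Moreover, $\Gamma$ is the set of points of $U$ at which $h_F\ge0$ for all such $F$.*

**Proof.** Let $V$ be the set of $p\in U$ for which the triangle $T_p=xpy$ is free. It is closed in $U$ and contains the open segment. For $p\in V$, all points of $T_p\setminus\{x,y\}$ lie in $U$ and see both ends, so none belongs to $S$.

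We claim that every free point $p'$ close enough to $p\in V$ is in $V$. Let $F$ be a face that meets $T_p\setminus\{x,y\}$. The contact is interior to $F$, so $h_F\ge0$ on $T_p$. If $h_F(p)>0$, then $h_F(p')>0$. If $h_F(p)=0$, then $p$ is interior to $F$, because the segment from the contact to $p$ avoids $S$; hence $h_F(p')\ge0$. In both cases $h_F\ge0$ on $T_{p'}$. By compactness, $T_{p'}$ is free outside two small balls around $x$ and $y$. In the balls of twice the radius, both $T_{p'}$ and the free space are cones with apex at the center. So $T_{p'}$ is free there too, which proves the claim.

It follows that $\Gamma\subset V$, and so $\Gamma\cap S=\emptyset$. If $F$ meets $\Gamma$, then $F\cap\Gamma$ is open and closed in the convex set $\Pi_F\cap U$, and thus equals it. Being connected, $\Gamma$ lies on the free side of this set. Conversely, take a point of $U$ on the free side of all these planes. The segment to it from the midpoint of $xy$ cannot leave $\Gamma$, because near each point of $\Gamma$ the free space is either everything or one of these half-spaces. □

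We now define the intermediate points. For each scale $\lambda$ let

$$\theta=\sqrt{\eta/\lambda+n\eta},\qquad w=\theta\lambda,\qquad\beta(\lambda)=200\,\theta.$$

We take $\lambda_0=\Theta(\eta)$ with a large constant. Then $J=O(\log(1/\eta))$, and $\theta$ is always below a small constant, in particular below $10^{-4}$. Note that

$$(n+1/\lambda)/\theta^2\le2/\eta.\tag{2}$$

In this section $\tilde O$ hides powers of $\log(n/\eta)$.

A *wall* is a plane on which one coordinate is a multiple of $\lfloor1/(100\theta)\rfloor w$. A *wall point* is a point of $w\mathbb Z^3$ on a wall. A *hub* is either a wall point $q$, or a pair $(q,F)$ in which $F$ is a face within distance $21w$ of $q$. The hub $(q,F)$ is located at the point of $F$ nearest to $q$.

A *connection* consists of an interval $I$ of an edge and a hub $z$ such that, for every $x\in I$, we have $\lambda/3\le|x-z|\le\lambda$ and know a free path from $x$ to $z$ of length $|x-z|+O(\theta^2\lambda)$.

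**Lemma 3.** *In $\tilde O(n/\eta)$ time we can compute a set of connections with the following property. If a free link $xy$ within distance 10 of $s$ has scale $\lambda$ and does not $\beta(\lambda)$-split, then $x$ and $y$ are connected to a common hub $z$ of that scale, and*

$$|x-z|+|z-y|\le|x-y|+O(\theta^2\lambda).$$

**Proof.** *Construction.* Fix a scale and an open edge $e$. Divide space into wedges around the line of $e$, with angles between $\theta/2$ and $\theta$. Choose them so that the plane of each bisecting half-plane $H$ contains no vertex off that line. For a point $p$ in a wedge, let $\bar p$ be its orthogonal projection onto $H$.

The *targets* of a wall point $q$ are the points of $w\mathbb Z^3$ within $52w$ of $q$ and off the line of $e$. For each wall point $q$ within $\lambda$ of $e$, we make three kinds of connections.

(a) We connect $e$ to $(q,F)$ if $F$ contains $e$ and this hub exists. The path is a segment in $F$.

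(b) Take the chord of the wedge of $q$ that passes through $q$ perpendicularly to $H$. We connect $x\in e$ to $q$ if the triangle spanned by $x$ and this chord is free, and meets no face except at $x$. The path is the segment $xq$.

(c) For each target $q'$, follow the segment from $x\in e$ to $\bar q'$. Suppose that it starts into the open free space, and first meets a face $F$ at a point $p$ in its first half. If the hub $z=(q,F)$ exists, we connect $x$ to it. The path is $x,p,z$.

We perform (b) and (c) only if the half-plane $H$ concerned makes an angle of at least $30^\circ$ with a wall through $q$. We skip (b) if $q$ is on the line of $e$. We keep only the $x$ whose distance from the hub is in $[\lambda/3,\lambda]$.

The path in (c) is short enough. We have $|q'-\bar q'|\le w$, so $|\bar q'-z|=O(w)$. If $p=x+a(\bar q'-x)$ with $a\le1/2$, then $p$ is within $O(aw)$ of $x+a(z-x)$. Applying (1) to both legs gives length $|x-z|+O(w^2/\lambda)$.

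A vertex $x$ is handled directly. We use (a) for the faces that contain it, test the segment $xq$ itself in (b), and aim at $q'$ itself in (c), with no angle condition. This takes $\tilde O(n/\theta^2)$ time.

*Running time.* Fix a wedge, and regard $e$ as horizontal in $H$. A local test tells whether the wedge, or $H$, leaves $e$ into the open free space. After it we can ignore the two faces at $e$. For (b), clip the other faces to the wedge and project them onto $H$. This gives $O(n)$ convex polygons of constant size, and we need those $x$ for which $x\bar q$ misses all of them. For (c), intersect the faces with $H$. This gives $O(n)$ noncrossing segments, and we need the first one met by $x\bar q'$.

Cut $H$ into vertical slabs of width $2\lambda$. A query involves only the slab of its target and the two neighboring slabs. Suppose that $m$ objects have a vertex in these three slabs. Every other object that meets the slabs spans them, with a straight lower side above $e$. Of these objects, only the one that is lowest at the abscissa of the target matters. In (b), it blocks all $x$ if the target is on or above it, and otherwise no spanning object blocks any $x$. In (c), it hides the other spanning segments.

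We find this object in polylogarithmic time in a segment tree on the slabs, with a lower envelope of lines at each node. The tree is built in $\tilde O(n+1/\lambda)$ time. An angular sweep around the target then yields $O(m+1)$ intervals in $\tilde O(m+1)$ time.

Each slab of $H$ has $O(1/\theta)$ targets. Indeed, their wall points lie within $O(w)$ of $H$, on $O(1)$ walls inclined to $H$ by at least $30^\circ$. So they lie in $O(1)$ strips of size $O(w)\times O(\lambda)$. The work for one wedge is therefore $\tilde O((n+1/\lambda)/\theta)$. There are $O(1/\theta)$ wedges, and $O(1/(\lambda\theta^2))$ wall points to enumerate. By (2), each edge and scale costs $\tilde O(1/\eta)$.

*The common hub.* Let $\ell=|x-y|$. The link makes an angle of more than $35^\circ$ with one family of walls. It crosses such a wall at a point $o$ within $\lambda/100$ of its midpoint. Let $q$ be a wall point on this wall within $w$ of $o$. Each half-plane used below contains $x$ and a point within $52w$ of $o$, so it satisfies the angle condition. Take $U$ and $\Gamma$ from Lemma 2. We argue for $x$; the same argument applies to $y$.

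Suppose first that $\max(h_F(x),h_F(y))>20w$ for every face $F$ that meets $\Gamma$. Then all these $h_F$ are positive on the thinner lens $U_{20w/\ell}(x,y)$, which is therefore free and meets no face. The chord in (b) lies within $3w$ of $o$, hence in this lens. So $x$ is connected to $q$.

Otherwise, fix a face $F$ that meets $\Gamma$ and has $h_F(x),h_F(y)\le20w$. The projection of $o$ onto $\Pi_F$ lies in $U$, hence in $F$, so the hub $(q,F)$ exists. If $h_F(x)=0$, then $x\in F$ and (a) applies. If $h_F(x)>0$, move $50w$ from $o$ in the direction in which $h_F$ decreases fastest, and let $q'$ be the nearest lattice point. Then $|\bar q'-o|\le52w$, so $\bar q'\in U$, and $h_F(\bar q')\le-28w$. Thus the segment $x\bar q'$ crosses $\Pi_F$ in its first half, at a point $p\in F\cap\Gamma$.

By Lemma 2, the segment $(x,p]$ lies in $\Gamma$. In particular it does not run along $e$, so $q'$ is a target. A face that met this segment before $p$ would contain all of it. It would then share $p$ with $F$, contrary to $\Gamma\cap S=\emptyset$. So (c) connects $x$ to $(q,F)$.

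In both cases the hub is within $22w$ of $o$, and (1) gives the bound. □

Next we build a graph $G$. We put *samples* on each edge, at its ends and at spacing at most $\eta$, and join consecutive samples by arcs weighted by length. For each connection $(I,z)$ we join $z$ to every sample $\sigma$ of that edge within $\eta$ of $I$. The weight is $|\sigma-z|+C\theta^2\lambda$. Since $\theta^2\lambda\ge\eta$, a suitable constant $C$ makes this an upper bound on the length of a known free path. These arcs are not listed individually.

For $x\in S$, let $\hat x$ be the nearest sample on an edge through $x$. It remains to provide for the links that are too short to have a scale.

**Lemma 4.** *In $\tilde O(n/\eta)$ time we can add nodes and free segments to $G$ so that the following holds. For every free link $xy$ of length at most $\lambda_0$ within distance 5 of $s$, there is a sequence of samples from $\hat x$ to $\hat y$, all within $O(\eta)$ of $x$, in which consecutive samples are at distance $O(\eta)$ in $G$.*

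**Proof.** Take eight grids of cubes of side $4\lambda_0$, shifted by $0$ or $2\lambda_0$ in each coordinate, and symbolically translated into general position. The link is interior to a cube of one of them.

A face *cuts* a cube $Q$ if it meets $Q$ but its sides do not. The cutting faces divide $Q$ into convex *chambers*. The link cannot cross such a face, so it is interior to one chamber. Group the cutting faces by the way they separate the corners of $Q$. The faces in a group are disjoint in $Q$ and linearly ordered, so at most two of them bound any chamber. Thus a chamber has $O(1)$ facets. If it meets $m$ edges, it meets at most $2m$ faces that do not cut $Q$.

We compute the chambers with $m\ge1$ by descending an octree from a cube of constant size. To pass from a chamber to a child cube, pick out those of its $O(m)$ faces that cut the child, sort them within their groups, and locate each edge piece by binary search. At side length $b$ the numbers $m$ sum to $O(n/b)$. So the total time is $\tilde O(n/\eta)$.

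In each final chamber $P$ we do the following.

1. Put a sample on each edge piece.
2. Triangulate $\partial P$, conforming to the traces of the non-cutting faces. Add the sides of the triangles that border free space in $P$.
3. In each non-cutting face, join one of these samples to the other nodes just created on that face.
4. From a lowest vertex of each closed obstacle surface inside $P$, and from $s$ and $t$ if they are in $P$, shoot a ray downward, provided that it starts into free space. Add the segment up to the first hit, and join the hit to a node of the face or boundary triangle that it lies on.

The first three steps take $\tilde O(m)$ time by plane sweep, since the orientations of the traces identify the triangles to keep. If there are no traces, then $P$ contains a vertex, and we test one point directly. These tests and the rays number $O(n)$ in all, and each costs $\tilde O(n)$.

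Let $\Omega$ be the closure of the free component of the interior of $P$ that contains the link. Steps 1–3 connect the nodes on each component of $\partial\Omega$. Every component other than the outer one is a closed obstacle surface with $\Omega$ outside it. Its ray reaches a lower point, on another component. Hence all nodes on $\partial\Omega$ are connected, as are $s$ and $t$ if they lie in $\Omega$. These nodes include the samples on the edge pieces of $x$ and $y$.

All these arcs have length $O(\eta)$. Every node, except the $O(1)$ corners of $P$, is a sample or is adjacent to one. So a simple path between the two samples gives the required sequence. □

**Lemma 5.** *The distance from $s$ to $t$ in $G$ is at most $\mathrm{OPT}+O(n\eta J)$.*

**Proof.** Apply Lemma 1 to a shortest path, and Lemmas 3 and 4 to the resulting links. We obtain samples $s=\sigma_0,\sigma_1,\dots,\sigma_r=t$ and numbers $a_0\le\dots\le a_r$, such that $\sigma_j$ is within $O(\eta)$ of the point at arc length $a_j$ on the chain. Since $\theta^2\lambda=\eta+n\eta\lambda$, we have, for $j=i+1$,

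$$d_G(\sigma_i,\sigma_j)\le(1+O(n\eta))(a_j-a_i)+O(\eta).$$

The same inequality holds whenever $i<j$ and the two samples lie on one edge. We may therefore reduce the sequence to at most $N$ steps before summing. □

**Theorem 1.** *Among disjoint polyhedra with $n$ faces and $L$-bit integer coordinates, a path of relative error at most $\varepsilon$ can be found, if a path exists, by a deterministic algorithm that uses $O(n^2(1/\varepsilon+\log L)\log^{O(1)}(n/\varepsilon))$ real-RAM operations.*

**Proof.** Take $\eta=c\varepsilon/(n\log(n/\varepsilon))$ for a small constant $c$. By Lemma 5 and the initial binary search, it suffices to run Dijkstra's algorithm on $G$ in $\tilde O(n/\eta)$ time.

Build a balanced tree on the samples of each edge, and split each connection into logarithmically many canonical ranges. For each range and scale, its samples and their hubs span a complete bipartite graph, which we call a *block*. The blocks have $\tilde O(n/\eta)$ members in total.

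Rotating the hubs of a block around its edge into one plane preserves the weights. We can then relax all arcs leaving any subset of the block in time near-linear in its number of members. We do so by point location in two additively weighted planar Voronoi diagrams, one for each side. Such a diagram of $m$ sites takes $O(m\log m)$ time to build [11].

All weights in a block lie in $[\lambda/4,2\lambda]$. When its first member is settled, at distance $a$, insert events into the queue at $a+j\lambda/8$, for $1\le j\le32$. At each event, relax all arcs of the block that leave settled members. Every member has distance at most $a+4\lambda$. Every useful arc is thus relaxed at most $\lambda/8$ after its tail is settled, which is before it can be needed. Each block is processed $O(1)$ times, and the bound follows. □

## 3. The second algorithm

To go below $1/\varepsilon$ we must space our points by about $\sqrt\varepsilon$. Rounding the bends separately will not do. If consecutive bends lie on nearly parallel edges that are close together, the rounding error is of first order. We therefore move all points of $S$ together.

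Since the coordinates were integers before scaling, there is a $\gamma=2^{-O(K)}$ below every nonzero distance between two edges, or between a vertex and an edge, and below every nonzero sine of an angle between edges. For each ordered pair of nonparallel edges, take the point of the first line that is closest to the second. Let $Z$ be the set of these $O(n^2)$ points, and define

$$\rho(x)=\min\{1,\ \operatorname{dist}(x,\text{vertices}),\ \gamma+\operatorname{dist}(x,Z)\}.$$

This function is 1-Lipschitz.

In this section $\eta=\Theta(\varepsilon/(nK))$, with a small constant, and $\alpha=\Theta(\sqrt{n\eta})$. Both are powers of two. For a point $x$ on an edge with unit direction $d$, and for $\tau\in\mathbb R^3$, put

$$x^\tau=x+\alpha\rho(x)\langle\tau,d\rangle d.$$

This does not depend on the sign of $d$. For $|\tau|\le1$, the map $x\mapsto x^\tau$ fixes the vertices and is a homeomorphism of each edge.

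**Lemma 6.** *For $x,y\in S$ and $|\tau|\le1$, we have $|(x^\tau-y^\tau)-(x-y)|\le3\alpha|x-y|$.*

**Proof.** If either point is a vertex, this follows from the Lipschitz property of $\rho$. Otherwise, let $\varphi$ be the angle between their edges. The orthogonal projections onto the two directions differ by $\sin\varphi$ in norm. So the left side is at most

$$\alpha\big(\rho(x)\sin\varphi+|\rho(x)-\rho(y)|\big).$$

If the edges are not parallel, let $z\in Z$ be their point on the line of $x$. Then $|x-z|\sin\varphi\le|x-y|$. If the edges meet, $z$ is a vertex and $\rho(x)\le|x-z|$. If they do not, then $\rho(x)\le\gamma+|x-z|$ and $\gamma\le|x-y|$. In all cases $\rho(x)\sin\varphi\le2|x-y|$. □

Call a link $xy$ *safe* if $x^\tau y^\tau$ is free for all $|\tau|\le1$. Let $g(x)$ be the length of a shortest free path from $x$ to $t$. Let $E=\Theta(n\eta K)$, with a large constant; in particular $E\ge\alpha^2$ and $E\ge10N\eta$. We choose $\eta$ so that $3E\le\varepsilon$.

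**Lemma 7.** *Let $x\in S$ and $g(x)\le3$. There is a chain $x=x_0,\dots,x_k=t$ of $k\le2N$ safe links, whose lengths $\ell_i$ satisfy $\sum\ell_i\le g(x)+E$ and $5\alpha^2\sum\ell_i\le E$. There are affine functions $A_i$ with $A_i(0)=\ell_i$ and*

$$|x_i^\tau-x_{i+1}^\tau|\le A_i(\tau)+5\alpha^2\ell_i\qquad(|\tau|\le1).\tag{3}$$

*Consequently, if $x$ lies on an edge with direction $d$, and $|h|\le\alpha\rho(x)$, then*

$$g(x+hd)+g(x-hd)-2g(x)\le4E.\tag{4}$$

**Proof.** Now call $xy$ admissible if $x^\tau y^\tau$ is free for *some* $|\tau|\le1$. This relation is closed, and contains all free links. We claim that an admissible link that is not safe $7\alpha$-splits.

As the unit ball is connected, there is a $\tau$ for which $x^\tau y^\tau$ is free, but which is a limit of parameters for which it is not. Suppose that the open segment $x^\tau y^\tau$ misses $S$. If it touches a face, then it lies in that face, and remains there as its ends slide. Otherwise it lies in the open free space. Near each end, that space is a cone at a fixed vertex, or a dihedral wedge along whose edge the end slides. So again the segment remains free for nearby parameters. Both cases contradict the choice of $\tau$.

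Hence the open segment contains a point $p^\tau$ with $p\in S$, and $xp$ and $py$ are admissible. By Lemma 6, the vectors $p-x$, $y-p$ and $y-x$ all make angles of at most $\arcsin3\alpha$ with $y^\tau-x^\tau$. Since $\alpha$ is small, $p\in U_{7\alpha}(x,y)$. This proves the claim.

Apply Lemma 1 to a shortest path, with $\beta=7\alpha$, $\lambda_0\le\gamma\eta$ and $J=O(K)$. Rides are safe. Any other link of length at most $\lambda_0$ joins two edges with a common vertex, which is within $\eta$ of both its ends. Replace it by two rides through that vertex. This gives the chain.

Inequality (3) follows from (1) and Lemma 6. For (4), choose $\tau$ with $x^{\pm\tau}=x\pm hd$, and add the bounds (3) for the two displaced chains. The linear terms cancel. □

The algorithm works in $2N$ rounds. It computes functions $f_i:S\to[0,\infty]$ such that we know a free path from $s$ to $y$ of length at most $f_i(y)$. Initially $f_0(s)=0$, and $f_0=\infty$ elsewhere.

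A *stub* at a vertex $v$ is the part of an incident edge within $\eta$ of $v$. Let $W=300E$. Let $r$ range over the powers of two between $\min(\eta/2,\gamma)/16$ and $1/8$. For each $r$, put on each edge a grid of rational points with spacing between $\delta_r/2$ and $\delta_r$, where

$$\delta_r=\tfrac14\alpha r\sqrt{\eta/W}.$$

A *probe* is a pair $(z,r)$, where $z$ is a point of this grid and $\rho(z)\le17r$.

From $f_i$ we retain only the following *labels*.

- For each vertex $v$, we retain $c_v=\eta+\min f_i$, where the minimum is over the stubs at $v$.
- For each probe $(z,r)$, we retain a point $x$ of its edge, together with the value $f_i(x)$. The point minimizes $f_i(x)+W|x-z|^2/(\alpha r)^2$ subject to $|x-z|\le r$.

We define $f_{i+1}(y)$ as the least of the following values:

- $c_v+|v-y|+2\eta$, over the vertices $v$ such that $y$ sees some point of a stub at $v$;
- $f_i(x)+|x-y|$, over the retained points $x$ that see $y$.

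Each of these bounds the length of a known free path. In particular,

$$f_i(y)+g(y)\ge\mathrm{OPT}.\tag{5}$$

**Lemma 8.** *For some $k\le2N$ we have $f_k(t)\le\mathrm{OPT}+3E$.*

**Proof.** Take the chain of Lemma 7 for $x=s$. Put $B_i=\sum_{j\ge i}A_j$ and

$$\Phi_i(\tau)=f_i(x_i^\tau)+B_i(\tau)+W|\tau|^2.$$

We show by induction that, for each $i$, some $\tau$ with $|\tau|\le1/4$ satisfies

$$\Phi_i(\tau)\le\mathrm{OPT}+E+\sum_{j<i}(5\alpha^2\ell_j+5\eta).\tag{6}$$

The right side never exceeds $\mathrm{OPT}+3E$, so the case $i=k$ gives the lemma. For $i=0$ take $\tau=0$.

Suppose that (6) holds for $i<k$. If $x_i$ is within $\eta/2$ of an end of its edge, then $x_i^\tau$ lies in a stub. Since the next link is safe,

$$f_{i+1}(x_{i+1}^\tau)\le f_i(x_i^\tau)+|x_i^\tau-x_{i+1}^\tau|+4\eta,$$

and (3) completes the step with the same $\tau$.

Otherwise $\rho:=\rho(x_i)\ge\min(\eta/2,\gamma)$. Let $d$ be the direction of the edge, and let $D=\alpha\rho$. Define

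$$y(u)=x_i^{\tau+ud}=x_i^\tau+uDd,$$

$$P(u)=B_i(\tau+ud)+W|\tau+ud|^2,\qquad\psi(u)=g(y(u))-B_i(\tau+ud).$$

By (5) and (6), and by (3) applied to the rest of the chain,

$$\psi(0)\ge-3E,\qquad\psi(u)\le E\quad\text{for }|u|\le1/2.\tag{7}$$

Since $g$ is 1-Lipschitz along the edge, (7) shows that the slope of $B_i$ in direction $d$ is at most $D+8E$ in absolute value. Hence $|P'(0)|\le D+W$.

*Choice of a probe.* Take $r$ with $\rho/16<r\le\rho/8$. In terms of $u$, the penalty of a probe at $y(u_0)$ is $\kappa(u-u_0)^2$, where $\kappa=W(\rho/r)^2\ge64W$. Its slope at 0 equals $P'(0)$ when $u_0=-P'(0)/(2\kappa)$. For this value,

$$|u_0|D\le(D^2/W+D)/128\le\rho/64<r/4.$$

Move $u_0$ so that $y(u_0)$ is the nearest grid point. This point is within $r/2$ of $y(0)$ and within $r$ of $x_i$, so it defines a probe. The range of the probe contains $y(0)$ and lies within $\rho/4$ of $x_i$. The two slopes now differ by some $\mu$ with

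$$|\mu|\le2\kappa\delta_r/D\le8\sqrt{\eta W}.$$

Let $y(u)$ be the point that this probe retains, and let $\tau'=\tau+ud$. The quadratic coefficient of $P$ is $W$. Comparing the minimizer with $y(0)$ therefore gives

$$\Phi_i(\tau')\le\Phi_i(\tau)+|\mu u|-(\kappa-W)u^2\le\Phi_i(\tau)+\frac{\mu^2}{252W}\le\Phi_i(\tau)+\eta.\tag{8}$$

*The new parameter is small.* By (8), $\Phi_i(\tau')\le\mathrm{OPT}+3E$. With (5), this yields

$$W|\tau'|^2\le3E+\psi(u).\tag{9}$$

Suppose that $|u|>1/2$. Put $m=\lceil2|u|\rceil\le4|u|$ and $h=u/m$. On the range of the probe, the function $\rho(\cdot)$ is at least $\rho/2$, and $g\le3$. So (4) bounds the second differences of the sequence $\psi(0),\psi(h),\dots,\psi(mh)$ by $4E$. Thus

$$\psi(u)\le m\psi(h)-(m-1)\psi(0)+2Em(m-1).$$

By (7), the right side of (9) is then at most $2Em(m+1)\le64Eu^2$. But $|\tau'|\ge|u|/2$, so the left side is at least $75Eu^2$, a contradiction.

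Therefore $|u|\le1/2$. Now (7) and (9) give $|\tau'|^2\le4/300$, and so $|\tau'|<1/8$. The next link is safe, so the retained point $x_i^{\tau'}$ sees $x_{i+1}^{\tau'}$. Inequalities (3) and (8) complete the step. □

**Theorem 2.** *Among disjoint polyhedra with $n$ faces and $L$-bit integer coordinates, a path of relative error at most $\varepsilon$ can be found, if a path exists, by a deterministic algorithm that uses $n^{13/2}K^{O(1)}/\sqrt\varepsilon$ bit operations, where $K=L+\log(n/\varepsilon)$.*

**Proof.** We return the path for the smallest $f_i(t)$. Lemma 8 gives the accuracy.

For each edge and each $r$, the condition $\rho\le17r$ confines the probes to $O(n^2)$ intervals of length $O(r)$. The number of labels in a round is therefore

$$M=O\big(nK\cdot n^2\sqrt{W/\eta}\,/\alpha\big)=O(n^{7/2}K^2/\sqrt\varepsilon).$$

A point sees $O(n)$ intervals of an edge. An angular sweep in their common plane finds them in $O(n\log n)$ operations.

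The part of an edge that sees some point of a stub is computed once, before the rounds. As in [15, Lemma 2], the mutually visible pairs form a union of cells in a planar arrangement of $O(n)$ curves of bounded degree. Testing each of the $O(n^2)$ cells directly, and projecting, gives $O(n^2)$ intervals. Over all stubs and edges this costs $O(n^5\log n)$ operations.

Thus, over all edges, $f_{i+1}$ is a lower envelope of $O(n^2M)$ algebraic arcs of bounded degree, defined on closed intervals. The envelope of $m$ such arcs has $O(m\log m)$ pieces, and can be computed in $O(m\log^2m)$ operations [16].

For a fixed edge and $r$, discard the probes whose range contains no finite value. Because the penalty is a convex function of $x-z$, the leftmost minimizer is a nondecreasing function of $z$. So we may treat the median probe, and recurse on the two sides of its minimizer. This finds all labels in time near-linear in the number of pieces and probes. The $2N$ rounds take $n^3MK^{O(1)}$ operations.

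To control the precision, round each retained point along its edge to a rational point with $O(K)$ bits, adding the ride to its cost. Round all retained costs up to $O(K)$ bits. Since $D\ge2^{-O(K)}$, we can do so while changing $\tau'$ by less than $1/8$ and the potential by less than $\eta$. The induction in Lemma 8 leaves room for both. Every operation then concerns algebraic numbers of bounded degree with $O(K)$-bit descriptions, and so do the breakpoints of the output. Each costs $K^{O(1)}$ bit operations. The initial binary search adds $O(\log K)$ runs. □

## 4. Discussion

Can the exponent $1/2$ be lowered? We give evidence that it cannot, using stacked plates with slits in the manner of Canny and Reif [7] (see also [14]).

An instance of *constrained subset sum* consists of integers $a_1,\dots,a_k\in[0,T]$ and intervals $I_1,\dots,I_k\subset[0,T]$ with integer ends, where $T\ge1$ and $I_k=\{T\}$. It asks for choices $b_i\in\{0,a_i\}$ such that $b_1+\dots+b_i\in I_i$ for every $i$.

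**Lemma 9.** *Constrained subset sum reduces in polynomial time to one approximate shortest-path computation with $n=O(k)$, $L=O(\log(2kT))$ and $1/\varepsilon=O(k^4T^2)$.*

**Proof.** Let $B=32kT$ and $\Lambda=5kB$. For each $i$ we define four layers of segments in the $(x,y)$-plane. Write $X=x-(i-1)B$. Each of the first three layers has one segment for each sign, with $b=a_i$ for the plus sign and $b=0$ for the minus sign.

| Layer | Line | Range of $X$ | Nominal point $(X,y)$ |
|---|---|---|---|
| 1 | $\pm y=B+X$ | $[0,T]$ | $(0,\pm B)$ |
| 2 | $\pm y=X-b$ | $[B,B+T]$ | $(B,\pm B)$ |
| 3 | $\pm y=2B-b/2$ | $[B,B+T]$ | $(B,\pm2B)$ |
| 4 | $y=0$ | $B+I_i$ | $(B,0)$ |

A *route* starts at the origin and visits the $4k$ layers in order. A solution of the instance gives a route of length $\Lambda$. Indeed, if $\sigma$ is the sum so far, the route moves from $(X,y)=(\sigma,0)$ through

$$(\sigma,\pm(B+\sigma)),\quad(B+\sigma+b,\pm(B+\sigma)),\quad(B+\sigma+b,\pm(2B-b/2))$$

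to $(B+\sigma+b,0)$, and these four legs have total length $5B$.

Suppose now that there is no solution. Every segment lies within $2T$ of its nominal point. A route that mixes the signs for some $i$ has nominal length at least $\Lambda+B$, and so has length at least $\Lambda+B-16kT=\Lambda+B/2$.

Any other route determines choices $b_i$. Let it visit the fourth layers at $X=B+\sigma_i$, and put $\sigma_0=0$. Successive reflections in the lines of the first three layers send $(\sigma_{i-1},0)$ to $(B+\sigma_{i-1}+b_i,\pm5B)$. Writing $u_i=|\sigma_i-\sigma_{i-1}-b_i|$, we see that the length is at least

$$\sum_i\sqrt{25B^2+u_i^2}\ \ge\ \sqrt{\Lambda^2+\Big(\sum_iu_i\Big)^2}\ \ge\ \Lambda+\frac1{3\Lambda}.$$

The last step holds because some prefix sum misses its interval by at least 1.

Put $\zeta=1/(100k\Lambda)$. The $j$th layer becomes the plate $[-2\Lambda,2\Lambda]^2\times[(2j-1)\zeta,2j\zeta]$. Through it we cut vertical holes, namely its segments thickened by $[-\zeta,\zeta]^2$. Let $s$ be the origin, and let $t=(kB+T,0,(8k+1)\zeta)$.

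A route lifts to a free path that is longer by at most $9k\zeta$. Conversely, a path shorter than $2\Lambda$ cannot go around a plate. Its first passages through the middle planes of the plates give a route that is longer by at most $12k\zeta$. So $\mathrm{OPT}\le\Lambda+0.09/\Lambda$ if there is a solution, and $\mathrm{OPT}\ge\Lambda+0.21/\Lambda$ otherwise. Accuracy $\varepsilon=1/(10\Lambda^2)$ separates the two cases. Scaling by $2/\zeta$ makes the coordinates integers. □

**Theorem 3.** *Suppose that, for some fixed $\delta\in(0,1/2)$, the problem of Theorem 2 can be solved in $(nK)^{O(1)}\varepsilon^{-1/2+\delta}$ bit operations. Then subset sum with $k$ items and target $T$ can be solved in time $T^{1-2\delta}(k\log2T)^{O(1)}$. Moreover, satisfiability of $m$ clauses of arbitrary width in $\nu$ variables can be decided in time $2^{(1-\delta)\nu}(m+\nu)^{O(1)}$.*

**Proof.** By Lemma 9, the first bound holds even for constrained subset sum. For the second we enforce consistency by Behrend's convexity argument [6], as Abboud, Bringmann, Hermelin and Shabtay [1] did for subset sum.

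Fix a large integer $r$, and pad $\nu$ to a multiple of $r^2$. Split the variables into $r$ equal groups. Write an assignment to a group as a vector $v\in\{0,\dots,R-1\}^r$, where $R=2^{\nu/r^2}$. Its *code* $\chi(v)=(1,v,|v|^2)$ is bounded coordinatewise by $u=(1,R,\dots,R,rR^2)$.

We use mixed-radix integers with $r+2$ digits for each group, the $j$th of them in base $2mu_j+1$. The product of all bases is $Y=2^{(1+2/r)\nu}(2m)^{O(r^2)}$. The items come in $m+r$ batches.

- The batch of a clause contains $\chi(v)$, in the digits of its group, for each group assignment $v$ that satisfies the clause.
- The batch of a group contains $mu-\mu\chi(v)$, in the digits of that group, for all $v$ and all integers $0\le\mu\le m$.

Adding one item from each batch causes no carries. Now add $Y$ to every item, and require the prefix sum after batch $i$ to lie in $[iY,(i+1)Y-1]$. By induction, this forces exactly one item from each batch. Inside a batch the intervals are $[0,T]$. The target $T$ is $(m+r)Y$ plus the number with digits $mu$ in every group.

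The target is met exactly when, in each group, the codes $\chi(v_c)$ chosen by the clauses sum to $\mu\chi(v)$. This equality implies $\sum_c|v_c-v|^2=0$. So a solution gives one assignment that satisfies all clauses, and conversely a satisfying assignment gives a solution.

There are $O(mr2^{\nu/r})$ items. For fixed $r$ the running time is $2^{(1-2\delta+O(1/r))\nu}(m+\nu)^{O(1)}$, and we choose $r$ large enough. □

The hypothesis that no such satisfiability algorithm exists, for any $\delta>0$, is called Weak SETH in [13]. The unrestricted width matters. The refutation of the exponential time hypothesis announced in 2026 would also refute the fixed-width hypothesis used in [1], but it is not known to affect this one [13]. Under Weak SETH, Theorems 2 and 3 show that the best exponent of $1/\varepsilon$ in a deterministic fully polynomial scheme is exactly $1/2$.

The lower bound says nothing about the exponent of $n$. Logarithms and precision aside, the second algorithm overtakes the first only when $\varepsilon<n^{-9}$, and the constants in both are large. It remains open whether a single algorithm can run in time close to $n^2/\sqrt\varepsilon$.
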